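# Rational Convergence Exponents for the Perfect-Information Bound in Linear Adjustable Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-bound algorithm of Lefebvre, Malaguti and Monaci for adjustable robust optimization with discrete uncertainty may run forever when some here-and-now variables are continuous. We ask how many of its node relaxations a fixed instance needs to prove a lower bound within $\varepsilon$ of the optimum, if the boxes on which they are solved are chosen as well as possible. For every feasible, bounded mixed-integer linear instance with finitely many scenarios, this number is $\varepsilon^{-\alpha}$ up to a polylogarithmic factor as $\varepsilon\to0$, with $\alpha$ rational. We give an algorithm that attains this number of relaxations, up to a polylogarithmic factor, without knowing $\alpha$. No branching rule can do the same. For all rationals $0<\alpha\le\beta$, there is a linear instance with two scenarios and no integer variables that needs $\Theta(\varepsilon^{-\alpha})$ relaxations, while its smallest tree obtained by branching on here-and-now variables has $\Theta(\varepsilon^{-\beta})$ leaves.

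*Key words:* two-stage robust optimization; discrete uncertainty; spatial branch-and-bound; cluster problem; instance optimality

## 1. Introduction

We study the adjustable robust problem

$$v^*=\min_{x\in X}\Big\{\boldsymbol c^\top x+\max_{\xi\in\Xi}\ \min_{y\in Y(x,\xi)}\boldsymbol d^\top y\Big\},\tag{1}$$

where $Y(x,\xi)=\{y\in Y:\boldsymbol Tx+\boldsymbol H(\xi)y\le\boldsymbol f\}$. The vector $x\in\mathbb R^n$ is chosen here and now, and $y$ is chosen once the scenario $\xi$ is known.

**Assumption 1.** *The sets $X$ and $Y$ are polytopes, possibly with integrality requirements on some variables. The set $\Xi$ is finite, and $v^*$ is finite.*

Complete recourse is not required. Let $F_\xi(x)=\boldsymbol c^\top x+\min\{\boldsymbol d^\top y:y\in Y(x,\xi)\}$ for $x\in X$, and let $F_\xi(x)=+\infty$ otherwise. These functions may be discontinuous. The *perfect-information bound* of a box $B$ lets the adversary move first:

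$$L(B)=\max_{\xi\in\Xi}\ \min_{x\in B}F_\xi(x).\tag{2}$$

Lefebvre et al. (2024) compute (2) by cut generation, with an oracle for the deterministic problem, and they branch on $x$ to close the gap. Their Theorem 3 states that the method either stops or converges along an infinite sequence of nodes. It gives no rate. This raises two questions. How many evaluations of (2) does a given instance need to reach a gap $\varepsilon$? Is branching a good way to choose the boxes?

Since all data are linear, one might expect an integer power of $1/\varepsilon$, determined by the set of optimal solutions. This expectation is wrong.

**Example 1.** On $[-1,1]^4$, consider two scenarios with

$$F_\pm(x)=\max\big\{\pm(x_1+x_2),\ \pm(x_3+x_4)+\max(|x_1|,|x_2|)\big\}.$$

The optimal solutions form a segment. By Proposition 2 below, $\Theta(\varepsilon^{-1/2})$ relaxations are necessary and sufficient.

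**Related literature** Kämmerling and Kurtz (2020) use the bound (2) for binary here-and-now decisions, where termination is finite. Detienne et al. (2024) use spatial branching for objective uncertainty. The stochastic analogue of (2) underlies the method of Cao and Zavala (2019). Robertson et al. (2025) and Langiu et al. (2024) study how fast such bounds tighten as a box shrinks.

The literature on the cluster problem turns these convergence orders into estimates of the number of small boxes near a minimizer (Du and Kearfott 1994, Wechsung et al. 2014, Kannan and Barton 2018). It does not optimize over boxes of all shapes. The closest instance-wise characterization we know is that of Bachoc et al. (2021), for certified Lipschitz optimization. There, each evaluation excludes a ball. A box excluded by (2) may instead be long in some coordinates and thin in others, and the fractional exponents come from competition between shapes.

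Two ideas that we use come from other fields. Box certificates, and the device of examining all dyadic boxes through an uncovered point, come from the work of Abo Khamis et al. (2016) on database joins. They also separate certificate size from resolution size, using families of boxes built for each size. Our separation holds for a single fixed linear problem as $\varepsilon\to0$. Its proof adapts the argument for Tseitin formulas in proof complexity (Urquhart 1987, Ben-Sasson and Wigderson 2001).

**Paper contribution** All results hold under Assumption 1. They concern the work on the lower bound, which remains even if an optimal solution is supplied in advance.

- In Section 2, we define the smallest cover and the smallest tree that prove a given gap.
- In Section 3, we prove that the smallest cover has size $\varepsilon^{-\alpha}$, up to a factor $O(\log^n(1/\varepsilon))$, with $\alpha$ rational.
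- In Section 4, we give an algorithm whose number of relaxations has this exponent on every instance.
- In Section 5, we realize every rational pair $0<\alpha\le\beta$ as the exponents of covers and trees. We also give instances with covers of size $O(\varepsilon^{-2})$ whose trees have an exponent linear in $n$.

## 2. Problem modeling

### 2.1. Covers and trees

Let $U\supseteq X$ be a full-dimensional root box. In Sections 3 and 4 we rescale it to $[0,1]^n$. A *box* is a product of closed intervals, possibly degenerate, contained in $U$. It is *dyadic* if each interval has the form $[p2^{-d},(p+1)2^{-d}]$ with nonnegative integers $p,d$, which may depend on the coordinate.

Throughout, $\varepsilon>0$ is sufficiently small. Implied constants may depend on the instance but not on $\varepsilon$.

A box $B$ is *fathomed* if $L(B)>v^*-\varepsilon$. Every single point is fathomed, and so is every sub-box of a fathomed box. We define two quantities.

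- $N(\varepsilon)$ is the smallest number of fathomed boxes that cover $U$.
- $N_{\rm tree}(\varepsilon)$ is the smallest number of leaves of a tree with root $U$ in which every inner node is split by a disjunction $x_j\le\theta$ or $x_j\ge\theta$, and every leaf is fathomed.

The leaves of a tree form a cover. Conversely, splitting $U$ at all interval endpoints of a cover gives a tree. Hence

$$N(\varepsilon)\le N_{\rm tree}(\varepsilon)\le(2N(\varepsilon)+1)^n.\tag{3}$$

### 2.2. Scope of the model

**Remark 1.** When the algorithm of Lefebvre et al. (2024) has proved a gap below $\varepsilon$, its tree has at least $N_{\rm tree}(\varepsilon)$ leaves. Indeed, their node bound equals $L(B)$ when their Lagrangian multipliers are valid, and it never exceeds $L(B)$. Branching on a binary variable is equivalent to a split at $1/2$, because $F_\xi=+\infty$ at fractional values.

**Remark 2.** A method that learns about the functions $F_\xi$ only through (2) needs $N(\varepsilon)$ evaluations to prove that the optimum exceeds $v^*-\varepsilon$. To see this, suppose that a point $x$ lies in no fathomed box that was evaluated. Replace every $F_\xi(x)$ by $\min\{F_\xi(x),v^*-\varepsilon\}$. No answer changes, the epigraphs are still finite unions of polyhedra, and the optimum is now at most $v^*-\varepsilon$.

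## 3. Theoretical development

We first describe fathomed boxes by finitely many affine forms. We then estimate $N(\varepsilon)$ by packing numbers of polytopes defined by these forms. Finally, we show that the estimate behaves like a rational power of $\varepsilon$.

### 3.1. Certificates

**Lemma 1.** *There are forms $\ell_k(x)=a_k^\top x+a_k'\varepsilon+a_k''$, $k=1,\dots,m$, and a family $\mathcal I$ of subsets of $\{1,\dots,m\}$ with the following property. A box $B$ is fathomed if and only if, for some $I\in\mathcal I$, all $\ell_k$ with $k\in I$ are positive throughout $B$. The coefficients and $\mathcal I$ do not depend on $B$ or $\varepsilon$.*

*Proof:* Fix $\xi$. Enumerating the integer variables and projecting out $y$ shows that $\{(x,\varepsilon):F_\xi(x)\le v^*-\varepsilon\}$ is a finite union of polyhedra $\{Ax+\varepsilon g\le h\}$. A box $B$ is fathomed exactly when, for some $\xi$, the set $B\times\{\varepsilon\}$ misses all polyhedra of this union.

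By Farkas' lemma, it misses one such polyhedron if and only if

$$\min_{x\in B}\ \pi^\top(Ax+\varepsilon g-h)>0\quad\text{for some }\pi\ge0.$$

For $\sigma\in\{\pm1\}^n$, consider the cone $\{\pi\ge0:\sigma_j(A^\top\pi)_j\ge0\text{ for all }j\}$. For all $\pi$ in this cone, the minimum is attained at the same vertex of $B$, so it is linear in $\pi$. We may therefore restrict $\pi$ to finitely many generators of these cones.

Each generator gives a form. A member of $\mathcal I$ is obtained by choosing a scenario and one form for each of its polyhedra. ∎

We call such a set $I$ a *certificate* of $B$. The inequalities in Lemma 1 are strict, so every point has a fathomed neighborhood in $U$. By compactness, $N(\varepsilon)$ is finite.

### 3.2. An estimate of the smallest cover

Let $C\subseteq\mathbb R^n$ be a nonempty polytope and let $r\in\mathbb R^n_{>0}$. Denote by $\nu(C,r)$ the largest size of a subset of $C$ in which any two points differ by more than $r_j$ in some coordinate $j$. Write $R(r)=\prod_j[0,r_j]$.

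**Lemma 2.** *Let $\nu=\nu(C,r)$.*

*(a) $C$ is covered by $\nu$ translates of $R(2r)$, and $\nu\le\operatorname{vol}(C+R(r))/\operatorname{vol}R(r)\le3^n\nu$.*

*(b) For $\kappa\ge1$, we have $\nu\le(2\kappa+1)^n\,\nu(C,\kappa r)$.*

*(c) Let $\mu$ be the uniform probability measure on $C$ within its affine hull. If a polytope $S\subseteq C$ has width at most $r_j$ in each coordinate $j$, then $\mu(S)\le2^n/\nu$.*

*Proof:* Let $z_1,\dots,z_\nu$ be a largest separated subset. By maximality, the sets $z_p+\prod_j[-r_j,r_j]$ cover $C$. The sets $z_p+R(r)$ are disjoint. This gives (a).

By the same volume comparison, a translate of $R(2\kappa r)$ contains at most $(2\kappa+1)^n$ of the points $z_p$. This gives (b).

The sets $(z_p+S)/2$ are disjoint, lie in $C$ by convexity, and have measure at least $2^{-n}\mu(S)$ each. This gives (c). ∎

For $s\in\mathbb R^m_{\ge0}$, define

$$C(s)=\{x\in U:\ell_k(x)\le s_k\text{ for all }k\},\qquad\mathcal I(s)=\{I\in\mathcal I:s_k>0\text{ for all }k\in I\}.$$

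Every certificate of a box meeting $C(s)$ belongs to $\mathcal I(s)$. Since points are fathomed, $\mathcal I(s)$ is nonempty whenever $C(s)$ is. To each $I\in\mathcal I(s)$ we assign the *shape* $r(I,s)$ given by

$$r_j(I,s)=\min\big(\{1\}\cup\{s_k:k\in I,\ a_{kj}\ne0\}\big).$$

Our estimate takes the worst polytope and the best shape for it:

$$\Phi(\varepsilon)=\sup_{s\ge0:\ C(s)\neq\emptyset}\ \ \min_{I\in\mathcal I(s)}\ \nu\big(C(s),r(I,s)\big).\tag{4}$$

**Proposition 1.** *We have $N(\varepsilon)=\Omega(\Phi(\varepsilon))$. Moreover, $U$ is covered by $O(\Phi(\varepsilon)\log^n(1/\varepsilon))$ fathomed dyadic boxes, all of whose sides are $\Omega(\varepsilon)$.*

*Proof:* *Lower bound.* Choose $\kappa\ge1$ with $\kappa|a_{kj}|\ge1$ for all nonzero $a_{kj}$. Fix $s$ with $C=C(s)\ne\emptyset$. Let $B$ be a fathomed box that meets $C$, with certificate $I\in\mathcal I(s)$.

For $k\in I$, let $p$ be a vertex of $B$ minimizing $\ell_k$. Every $x\in B\cap C$ satisfies

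$$\sum_j|a_{kj}|\,|x_j-p_j|=\ell_k(x)-\ell_k(p)<s_k.$$

Since $p_j$ is an endpoint of the $j$-th interval of $B$, the width of $B\cap C$ in coordinate $j$ is at most $\kappa r_j(I,s)$. By Lemma 2(b) and (c),

$$\mu(B\cap C)\le\frac{2^n(2\kappa+1)^n}{\min_{I'\in\mathcal I(s)}\nu(C,r(I',s))}.$$

These measures sum to at least one over any cover. Taking the supremum over $s$ proves the lower bound. In particular, $\Phi(\varepsilon)$ is finite.

*Removing small positive values.* For $J\subseteq\{1,\dots,m\}$, let

$$\gamma_J(\varepsilon)=\min_{x\in U}\ \max\big(\{0\}\cup\{\ell_k(x):k\in J\}\big).$$

This function is continuous, nonnegative and piecewise linear with finitely many pieces. Hence there is $c_0>0$ such that each $\gamma_J$ either vanishes for all small $\varepsilon$ or is at least $2c_0\varepsilon$ for all small $\varepsilon$. Put $\eta=c_0\varepsilon$, which we may assume is at most $1$.

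Suppose that $x\in U$ satisfies $\ell_k(x)\le\eta$ for all $k\in J$. Then $\gamma_J(\varepsilon)=0$. By the theorem of Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, and the constant depends only on the constraint matrix. So there is $x'\in U$ with

$$\ell_k(x')\le0\quad(k\in J),\qquad\|x-x'\|_\infty\le\kappa_1\eta,\tag{5}$$

where $\kappa_1$ does not depend on $x$, $J$ or $\varepsilon$.

*Classes.* Assign to each $x\in U$ a vector $s$ as follows. If $\ell_k(x)\le\eta$, put $s_k=0$. Otherwise put $s_k=2^t\eta$, where $t\ge1$ is the integer with $s_k/2<\ell_k(x)\le s_k$. Let $U_s$ be the class of points with vector $s$.

Each class is a union of faces of one arrangement of $O(\log(1/\varepsilon))$ hyperplanes in $\mathbb R^n$. There are therefore $O(\log^n(1/\varepsilon))$ nonempty classes. It remains to cover each of them with $O(\Phi(\varepsilon))$ boxes.

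*Covering one class.* Apply (5) to $x\in U_s$ with $J=\{k:s_k=0\}$. For $k\notin J$ we have $s_k\ge\eta$, and so

$$\ell_k(x')\le s_k+\|a_k\|_1\kappa_1\eta\le\kappa_2s_k$$

for a constant $\kappa_2\ge1$. Thus $U_s$ lies within distance $\kappa_1\eta$ of the nonempty polytope $C(\kappa_2s)$.

Choose $I\in\mathcal I(\kappa_2s)=\mathcal I(s)$ attaining the minimum in (4) at $\kappa_2s$, and write $r=r(I,s)$. We have $r(I,\kappa_2s)\le\kappa_2r$ and $r_j\ge\eta$ for all $j$. By Lemma 2(a), $U_s$ is covered by at most $\Phi(\varepsilon)$ translates of $R(2(\kappa_1+\kappa_2)r)$.

Let $\tau=1/(2\max\{1,\max_k\|a_k\|_1\})$. Tile $U$ by dyadic boxes of one shape, with $j$-th side in $(\tau r_j/2,\tau r_j]$. These sides are $\Omega(\varepsilon)$, and only $O(\Phi(\varepsilon))$ tiles meet $U_s$. On any such tile and for every $k\in I$,

$$\ell_k>s_k/2-\tau\sum_j|a_{kj}|r_j\ge s_k/2-\tau\|a_k\|_1s_k\ge0.$$

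By Lemma 1, the tile is fathomed. ∎

### 3.3. The exponent

**Theorem 1.** *Under Assumption 1, there are a rational number $\alpha\ge0$ and constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,*

$$c_1\,\varepsilon^{-\alpha}\le N(\varepsilon)\le c_2\,\varepsilon^{-\alpha}\log^n(1/\varepsilon).$$

*Proof:* For a full-dimensional polytope $P$, let $\operatorname{sv}(P)$ be the largest volume of a simplex contained in $P$. Let $p_0,\dots,p_n$ be the vertices of such a simplex. By maximality, $P\subseteq p_0+\sum_{i=1}^n[-1,1](p_i-p_0)$. Hence $\operatorname{sv}(P)\le\operatorname{vol}(P)\le2^nn!\operatorname{sv}(P)$.

By Lemma 2(a), $\Phi$ is therefore within constant factors of

$$\Psi(\varepsilon)=\sup_{s\ge0:\ C(s)\ne\emptyset}\ \ \min_{I\in\mathcal I(s)}\ \frac{\operatorname{sv}\big(C(s)+R(r(I,s))\big)}{\prod_jr_j(I,s)}.$$

The volume of a simplex is given by a determinant in its vertices. So the graph of $\Psi$ is defined by a first-order formula over the reals, and $\Psi$ is semialgebraic by the Tarski–Seidenberg theorem.

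A positive, finite semialgebraic function on an interval $(0,\varepsilon_0)$ has a Puiseux expansion at $0$. In particular, it is asymptotic to $c\,\varepsilon^{-\alpha}$ with $c>0$ and $\alpha$ rational (Basu et al. 2006, Chapters 2 and 3). Since $\Phi\ge1$, we have $\alpha\ge0$. Proposition 1 completes the proof. ∎

Together with (3), this rules out growth between polylogarithmic and polynomial for trees.

**Corollary 1.** *If $\alpha=0$, then $N_{\rm tree}(\varepsilon)=O(\log^{n^2}(1/\varepsilon))$. If $\alpha>0$, then $N_{\rm tree}(\varepsilon)=\Omega(\varepsilon^{-\alpha})$.*

**Example 2.** Some logarithmic factor is needed in Theorem 1. On $[-1,1]^2$, let $F_\pm(x)=\pm(x_1+x_2)+|x_1-x_2|/4$, so that $v^*=0$. Both functions are Lipschitz, and $\max\{F_+,F_-\}\ge\|x\|_\infty/2$. Thus $O(1)$ fathomed boxes cover each set $\{t/2\le\|x\|_\infty\le t\}$, and one more covers a ball of radius $\Omega(\varepsilon)$ about the origin.

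Conversely, a box containing $(t,-t)$ and $(t',-t')$, with $0<t'\le t/4$, also contains $(t',-t)$ and $(t,-t')$. Its bound is then at most $-7t/16$. Hence $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.

## 4. A covering algorithm

The cover of Proposition 1 depends on $v^*$ and on the forms of Lemma 1. We now show that a comparable cover can be found from evaluations of (2) alone, using the dyadic device of Abo Khamis et al. (2016).

### 4.1. Statement of the procedure

Fix an integer $D\ge1$, and call the dyadic cubes of side $2^{-D}$ *cells*. Given a set $\mathcal B$ of evaluated boxes and a cell $Q$, let

$$\underline v(Q)=\max\{L(B):Q\subseteq B\in\mathcal B\},$$

with $\max\emptyset=-\infty$.

**Algorithm 1** (depth $D$). Start with $\mathcal B=\emptyset$ and repeat the following steps.

1. Select a cell $Q$ minimizing $\underline v(Q)$, and report $\underline v(Q)$. Stop if $Q$ was selected before.
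2. Evaluate $L$ on the $(D+1)^n$ dyadic boxes that contain $Q$, and add them to $\mathcal B$.

Every reported value is at most $v^*$, because some cell contains an optimal solution. Step 1 is an optimization over $nD$ binary variables that involves neither scenarios nor recourse. We count only the relaxations solved in Step 2.

A suitable depth is not known in advance. The *interleaved* algorithm therefore runs all depths together. It solves the $t$-th relaxation of depth $D$ in round $tD^2$, and it keeps the best bound reported so far.

### 4.2. Convergence result

**Theorem 2.** *Let Assumption 1 hold.*

*(a) The interleaved algorithm reports a bound above $v^*-\varepsilon$ after $O(\varepsilon^{-\alpha}\log^{2n+2}(1/\varepsilon))$ relaxations, where $\alpha$ is the exponent of Theorem 1.*

*(b) Suppose that every $F_\xi$ is finite and $\Lambda$-Lipschitz on $U$ in the maximum norm. Then, for every $\varepsilon>0$, Algorithm 1 reports a bound above $v^*-\varepsilon-\Lambda2^{-D}$ after at most $(2D(D+1))^nN(\varepsilon)$ relaxations.*

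*Proof:* Suppose that $U$ is covered by $p$ dyadic boxes with sides at least $2^{-D}$ and bounds above some value $w$. Every cell lies in one of them. If the selected cell has $\underline v(Q)\le w$, then a box of this cover containing $Q$ has not yet been evaluated, and Step 2 evaluates it. So the reported bound exceeds $w$ after at most $p(D+1)^n$ relaxations.

For (a), apply this to the cover of Proposition 1, for which some $D=O(\log(1/\varepsilon))$ suffices. That run needs $t=O(\varepsilon^{-\alpha}\log^{2n}(1/\varepsilon))$ relaxations. By round $tD^2$, all runs together have solved at most $tD^2\sum_{d\ge1}d^{-2}<2tD^2$ relaxations.

For (b), enlarge each box of a smallest cover to a union of cells, moving each endpoint by at most $2^{-D}$. Its bound drops by at most $\Lambda2^{-D}$. Each of its intervals is now a union of at most $2D$ dyadic intervals. We may thus take $p\le(2D)^nN(\varepsilon)$. ∎

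## 5. Applications to two-scenario linear problems

We now show that rationality is the only restriction on a positive exponent $\alpha$, and that branching can miss this exponent by any rational amount.

**Theorem 3.** *The following hold for instances of (1) with two scenarios, one wait-and-see variable, complete recourse and no integer variables.*

*(a) For all rationals $0<\alpha\le\beta$, there is an instance with $N(\varepsilon)=\Theta(\varepsilon^{-\alpha})$ and $N_{\rm tree}(\varepsilon)=\Theta(\varepsilon^{-\beta})$.*

*(b) There is an absolute constant $c>0$ such that, for infinitely many $n$, some instance with $n$ here-and-now variables has $N(\varepsilon)=O(\varepsilon^{-2})$ and $N_{\rm tree}(\varepsilon)=\Omega(\varepsilon^{-cn})$.*

The uncertainty in these instances is in the right-hand side. As usual, it is moved into $\boldsymbol H$ by a variable fixed to $1$, which we do not count.

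### 5.1. Instance construction

Let $G=(V,E)$ be a connected bipartite graph with sides $V_+$ and $V_-$ and with at least one cycle. Parallel edges are allowed. For $f\in\mathbb R^E$ and $v\in V_\pm$, put

$$\partial_vf=\pm\sum_{e\ni v}f_e.$$

Then $\sum_v\partial_vf=0$. On any connected subgraph, arbitrary values of $\partial_v$ at all vertices but one can be realized by a vector supported on a spanning tree.

Fix an integer $q\ge1$. The here-and-now decision consists of $q$ blocks $x^1,\dots,x^q\in[-1,1]^E$, and $U=X$. With $x^0=0$, the two scenarios have

$$F_\pm(x)=\max_{1\le i\le q}\ \max_{v\in V_\pm}\ \big(\partial_vx^i+\|x^{i-1}\|_\infty\big).\tag{6}$$

Each $F_\pm$ is a maximum of linear forms $\varphi$ with $|\varphi|\le|E|+1$ on $U$. To write (6) as (1), let $\Xi=\{0,1\}$ and $M=2|E|+2$. The second stage minimizes $y\in[-M,M]$ subject to $y\ge\varphi(x)-M\xi$ for the forms of $F_+$, and $y\ge\varphi(x)-M(1-\xi)$ for those of $F_-$.

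We have $v^*=0$, because $F_\pm(0)=0$ and some $\partial_vx^1$ is always nonnegative.

The size of trees depends on a graph parameter similar to the deletion-depth of DeVos et al. (2020). The *pieces* of a graph are the connected components left after deleting all bridges. Each piece is connected and bridgeless. Define the *depth* as follows.

- If $H$ has no edge, then $\operatorname{dep}(H)=0$.
- If $H$ is connected and bridgeless and has an edge, then $\operatorname{dep}(H)=1+\min_e\operatorname{dep}(H-e)$.
- Otherwise, $\operatorname{dep}(H)$ is the largest depth of a piece of $H$.

**Proposition 2.** *Let $G$ have maximum degree $a+1$ and depth $b$. Then instance (6) satisfies*

$$N(\varepsilon)=O(\varepsilon^{-a/q})\qquad\text{and}\qquad N_{\rm tree}(\varepsilon)=\Theta(\varepsilon^{-b/q}).$$

*If $G-w$ is connected for some vertex $w$ of degree $a+1$, then $N(\varepsilon)=\Theta(\varepsilon^{-a/q})$.*

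Example 1 is the case of two parallel edges and $q=2$.

*Proof of Theorem 3:* For (a), choose $q$ so that $a=\alpha q\ge3$ and $b=\beta q$ are integers. Apply Proposition 2 to the graph of Lemma 3(b) in the appendix. For (b), take $q=1$ and the graphs of Lemma 3(a). ∎

The next two subsections prove Proposition 2. They use the scales

$$\rho=\varepsilon^{1/q},\qquad t_i=\rho^{\,q-i}\quad(i=0,\dots,q).$$

Thus $t_0=\varepsilon$, $t_q=1$ and $t_{i-1}=\rho\,t_i$.

### 5.2. Upper bounds

For each $i<q$, split every coordinate of $x^i$ at $\pm t_i$. This gives a tree with $O(1)$ leaves. For a given leaf, let $i$ be the largest index such that $i=1$ or some coordinate of $x^{i-1}$ lies in one of its two outer intervals. Throughout that leaf, $\|x^i\|_\infty\le t_i$. If $i\ge2$, we also have $\|x^{i-1}\|_\infty\ge t_{i-1}$.

By (6), a sub-box of the leaf is fathomed as soon as

$$\text{some vertex }v\text{ has }\ \partial_vx^i\ge-t_{i-1}/2\ \text{ throughout the sub-box.}\tag{7}$$

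We treat each leaf separately and subdivide only its block $i$. Put $\delta=t_{i-1}/(2|E|)$. To *resolve* an edge $e$ means to cut the range of $x^i_e$ into $O(1/\rho)$ intervals of length at most $\delta$.

**Covers** For each vertex $v$, resolve all edges at $v$ except one, say $e$. In each resulting box, keep the interval of those values of $x^i_e$ for which some point of the box has $\partial_vx^i\ge0$. The boxes obtained satisfy (7) and cover all points with $\partial_vx^i\ge0$. Every point has such a vertex, so $N(\varepsilon)=O(\rho^{-a})$.

**Trees** At each node we keep a connected subgraph $H$ and numbers $\omega_v$, $v\in V(H)$, such that

$$\partial_vx^i\ge\omega_v+\partial^H_vx^i\quad\text{throughout the current box.}$$

Here $\partial^H$ counts only the edges of $H$. We start with $H=G$ and $\omega=0$. Below, an edge is written $e=uv$ with $u\in V_+$ and $v\in V_-$.

- *$H$ has a bridge $e=uv$.* Let $H_u$ and $H_v$ be the components of $H-e$ containing $u$ and $v$. Put $\theta=-\sum_{w\in V(H_u)}\omega_w$. Where $x^i_e\ge\theta$, continue with $H_u$ and add $\theta$ to $\omega_u$. Where $x^i_e\le\theta$, continue with $H_v$ and subtract $\theta$ from $\omega_v$. This takes at most one split. The sum of $\omega$ over the current subgraph becomes $0$ in the first case and is unchanged in the second. The depth does not increase.

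- *$H$ has an edge but no bridge.* Resolve an edge $e=uv$ with $\operatorname{dep}(H-e)=\operatorname{dep}(H)-1$. On each interval $[\theta,\theta']$, continue with $H-e$, add $\theta$ to $\omega_u$, and subtract $\theta'$ from $\omega_v$. The sum of $\omega$ falls by at most $\delta$.

After at most $|E|$ steps, $H$ is a single vertex $v$ with $\omega_v\ge-|E|\delta$, so (7) holds. Each path contains at most $b$ steps of the second kind. Hence $N_{\rm tree}(\varepsilon)=O(\rho^{-b})$.

### 5.3. Lower bounds

Let $Z=\{f\in\mathbb R^E:\partial_vf=0\text{ for all }v\}$. Alternating signs along any cycle give a vector of $Z$. Call $J\subseteq E$ *free* if the coordinates $f_e$, $e\in J$, are linearly independent on $Z$.

Draw $\zeta$ uniformly from $Z\cap[-\frac12,\frac12]^E$. Let $K$ be a constant depending only on $G$, large enough for the two arguments below, and assume $K\rho\le1/2$. The *window* of coordinate $(i,e)$ is the interval

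$$t_i\zeta_e+t_{i-1}[-K,K]\subseteq[-t_i,t_i].$$

Given $f^1,\dots,f^q\in[-K,K]^E$, their *test point* is defined by $x^i=t_i\zeta+t_{i-1}f^i$. It lies in $U$ and satisfies

$$\partial_vx^i+\|x^{i-1}\|_\infty\le t_{i-1}(\partial_vf^i+1).$$

Consequently, for either sign,

$$\partial_vf^i\le-2\ \text{ for all }i\text{ and all }v\in V_\pm\quad\Longrightarrow\quad F_\pm(x)\le-\varepsilon.\tag{8}$$

A box *pins* $J$ if there is a block $i$ such that, for every $e\in J$, its interval in coordinate $(i,e)$ has an endpoint in the window.

Fix a box, a block $i$ and a free set $J$. Pinning $J$ in that block confines each $\zeta_e$, $e\in J$, to two intervals of length $2K\rho$. The vector $(\zeta_e)_{e\in J}$ has a bounded density, so this event has probability $O(\rho^{|J|})$. A union bound gives the following principle.

> **(P)** Suppose that, for every $\zeta$, some box of a fixed family pins a free set of size $p$. Then the family has $\Omega(\rho^{-p})$ boxes.

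**Covers** Let $w$ have degree $a+1$, with $G-w$ connected. By symmetry, assume $w\in V_+$. Any two edges at $w$ lie on a common cycle, so any $a$ edges at $w$ form a free set.

Choose $f$ with $\partial_vf=-2$ for all $v\ne w$. Then $\partial_wf=2|V|-2$. Let $K\ge\|f\|_\infty+2|V|$, let $x$ be the test point with all $f^i=f$, and let $B$ be a fathomed box containing $x$. By (8), $F_-(x)\le-\varepsilon$.

Suppose that $B$ does not pin the set of edges at $w$. Then each block $i$ has an edge $e_i$ at $w$ for which the interval of $B$ contains the entire window. Subtract $2|V|$ from $f^i_{e_i}$ in every block. The new test point still lies in $B$, and (8) gives $F_+\le-\varepsilon$ there. So $L(B)\le-\varepsilon$, a contradiction.

By (P), $N(\varepsilon)=\Omega(\rho^{-a})$.

**Trees** We now let the exceptional vertex $w$ remain undecided for as long as possible.

A *state* is a pair $(H,f)$, where $H$ is a connected bridgeless subgraph of $G$ and $f\in\mathbb R^E$ satisfies $\partial_vf=-2$ for all $v\notin V(H)$. A *completion* at $w\in V(H)$ is a vector $g$ that equals $f$ outside $E(H)$ and has $\partial_vg=-2$ for all $v\ne w$. It exists because $H$ is connected.

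The initial state consists of a piece of $G$ of depth $b$ and any suitable $f$. An *update* of $(H,f)$ by an edge $e\in E(H)$ produces the state $(H',f')$ defined as follows:

- $H'$ is a piece of $H-e$ of largest depth, so that $\operatorname{dep}(H')\ge\operatorname{dep}(H)-1$;
- $f'$ is a completion of $(H,f)$ at a vertex of $H'$.

Fix all these choices in advance, including one completion for each state and vertex. Every update removes an edge, so only finitely many states are reachable. Let $K$ bound the entries of their vectors and of their chosen completions.

Fix a tree with fathomed leaves, and fix $\zeta$. We walk down from the root with one state $(H^i,f^i)$ for each block, starting from the initial state. We maintain the following invariant. The interval of the current box in coordinate $(i,e)$ contains

- the entire window, if $e\in E(H^i)$;
- the value $t_i\zeta_e+t_{i-1}f^i_e$, if $e\notin E(H^i)$.

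This holds at the root. Suppose that the current node splits coordinate $(i,e)$ at $\theta$. If $e\in E(H^i)$ and $\theta$ lies in the window, we first update block $i$ by $e$. The invariant survives, because newly fixed values lie in their windows and earlier ones do not change. In all cases, one of the two children now satisfies the invariant, and we move to it.

After an update by $e$, every later box of the walk has an endpoint in coordinate $(i,e)$ between $\theta$ and the fixed value. Both lie in the window. Thus, for each block, the final leaf $B$ pins the set of edges by which that block was updated.

Suppose that every $H^i$ still has an edge at $B$. Then every $H^i$ has vertices on both sides. Completing all blocks at vertices of $V_-$ gives a test point in $B$ with $F_+\le-\varepsilon$, by (8). Completing them at vertices of $V_+$ gives one with $F_-\le-\varepsilon$. This is impossible, since $B$ is fathomed.

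So some $H^i$ has depth $0$, and that block was updated at least $b$ times. Let $e_1,\dots,e_b$ be the first $b$ edges used. Just before the $j$-th update, $H^i$ was bridgeless, contained $e_j$, and contained none of $e_1,\dots,e_{j-1}$. Hence some vector of $Z$ is nonzero at $e_j$ and zero at $e_1,\dots,e_{j-1}$. These vectors form a triangular system, so $\{e_1,\dots,e_b\}$ is free.

By (P), $N_{\rm tree}(\varepsilon)=\Omega(\rho^{-b})$. This proves Proposition 2. ∎

## 6. Conclusions

For a feasible, bounded mixed-integer linear problem with finitely many scenarios, the number of perfect-information relaxations needed to prove a gap $\varepsilon$ is a rational power of $1/\varepsilon$, up to a polylogarithmic factor. Every nonnegative rational occurs. One algorithm attains the best exponent on all such instances, whereas no rule for branching on here-and-now variables does. Its advantage comes from using overlapping boxes, since the relaxation is the same.

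These results count relaxations rather than running time. The logarithmic factors grow with $n$, and we make no claim that Algorithm 1 is practical as stated. We have also not proved that the smallest *tree* has a rational exponent on every instance. If it does, then Corollary 1, Example 2 and Theorem 3 show that the possible pairs of exponents are exactly $(0,0)$ and the rational pairs $0<\alpha\le\beta$.

## Appendix A: Graphs of prescribed depth

**Lemma 3.**

*(a) For some absolute constant $c>0$, there are arbitrarily large connected bipartite graphs with maximum degree $3$ and depth at least $c|E|$.*

*(b) For all integers $3\le a\le b$, there is a connected bipartite graph $G$ with maximum degree $a+1$ and depth $b$, which has a vertex $w$ of degree $a+1$ such that $G-w$ is connected.*

*Proof:* (a) Deleting an edge lowers the treewidth by at most one. Moreover, the treewidth of a graph is at most the maximum of $1$ and the treewidths of its pieces. Induction along the definition of depth gives $\operatorname{tw}(H)\le\operatorname{dep}(H)+1$.

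Cubic expanders have treewidth linear in their number of vertices (Grohe and Marx 2009). Subdividing every edge once makes them bipartite, doubles the number of edges, and does not lower the treewidth.

(b) Deleting an edge $e$ lowers the depth by at most one. Indeed, if $e$ is a bridge, the pieces do not change. Otherwise $e$ lies in a piece $P$, which is replaced by the pieces of $P-e$, and $\operatorname{dep}(P)\le1+\operatorname{dep}(P-e)$.

Take a graph from (a) of depth at least $b$, and delete edges until its depth equals $b$. Let $G_0$ be a piece of depth $b$. The bridgeless graph $K_{2,a+1}$ becomes a tree after the deletion of $a$ suitable edges, so its depth is at most $a$.

Form $G$ by joining a vertex of $G_0$ to a vertex of degree two of $K_{2,a+1}$ with one edge. Then $G$ is connected and bipartite. Its pieces are $G_0$ and $K_{2,a+1}$, so its depth is $b$. Its maximum degree is $a+1$, because $a+1\ge4$. Either vertex of the two-element side of $K_{2,a+1}$ can serve as $w$. ∎
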